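# How Leaky Must a Network Be to Learn a Linear Classifier from a Linear Teacher?

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the slope of a Leaky ReLU force a two-layer network to learn a linear classifier? Sarussi, Brutzkus and Globerson showed that gradient flow on linearly separable data reaches a linear decision boundary, provided that the neurons eventually agree on the training points. We find the exact relation between the slope $\alpha$ and the teacher's normalized margin $\gamma$ that guarantees such agreement:
$$\gamma^2>\frac{1-\alpha}{2}.$$
Under this condition the non-convex margin problem has a single KKT point. Gradient flow converges to it in direction from every initialization, for every width, dimension and sample size, and its decision boundary is linear. When the condition fails, a two-point sample with margin $\gamma$ rules out lasting agreement on every trajectory. Strictly below the threshold, arbitrarily small Gaussian initializations can also produce a non-linear boundary.

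## 1. Introduction

A neural network can fit linearly separable data in many ways, yet training often returns a classifier that is essentially linear. Sarussi et al. (2021) explained this for two-layer Leaky ReLU networks through the *Neural Agreement Regime* (NAR), in which neurons with the same output sign classify the training set identically. If gradient flow stays in an NAR, the neurons collapse to two vectors and the boundary becomes linear.

Staying in an NAR is a property of the trajectory, so it cannot be checked before training. Two numbers that are known in advance are the margin $\gamma$ of the teacher and the slope $\alpha$ of the activation. At $\alpha=1$ the network is linear whatever the data. For small $\alpha$, different neurons can specialize to different examples. This suggests two questions.

- **The Leak Question:** Given only the teacher's margin, is there a slope $\alpha<1$ that forces agreement, however large the sample and the network are?
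- **The Threshold Question:** If so, which slopes do this, and what goes wrong for the others?

We answer both.

**The Leak Question:** Every slope $\alpha>1-2\gamma^2$ forces agreement (Theorem 4.1). After a finite time, each neuron separates the whole sample on its own, and the network converges in direction to the global maximizer of the margin. Thus every separable sample has an explicit interval of non-linear activations for which the limit is linear and independent of the initialization.

**The Threshold Question:** This interval cannot be enlarged.

**(1)** If $\alpha\le 1-2\gamma^2$, there is a sample of margin $\gamma$, with one point in each class, on which no trajectory remains in an NAR (Theorem 5.1).

**(2)** If $\alpha<1-2\gamma^2$, there is a sample of margin $\gamma$ on which an open set of initializations leads to a non-linear boundary (Theorem 5.2).

## 2. Related Work

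The setting is that of Sarussi et al. (2021), who build on the perceptron analysis of Brutzkus et al. (2018). The agreement regimes, the SVM problem in Eq. (2), and the fact that a perfectly clustered network has a linear boundary all come from their paper. Their characterization of the limit assumes small loss, an NAR from some time on, a large smoothed margin, and a symmetry-type condition on the data. Lyu et al. (2021) and Frei et al. (2023a) both remark that it is unclear when the NAR assumption holds a priori.

The closest result is due to Frei et al. (2023a), for the same kind of network. They prove that every KKT point solves the SVM problem when the inputs are nearly orthogonal:
$$R_{\min}^2\ge 3\alpha^{-3}(R_{\max}/R_{\min})^2\,n\max_{i\ne l}|x_i\cdot x_l|,$$
where $R_{\min}$ and $R_{\max}$ are the extreme input norms. See also Frei et al. (2023b) and Kou et al. (2023). We adopt their plan of establishing agreement at every KKT point. Their condition forces $n\le d$, and their proof bounds each KKT multiplier separately. A margin assumption gives no such control, so a different argument is needed. Neither condition implies the other.

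Phuong & Lampert (2021), Lyu et al. (2021) and Min et al. (2024) treat orthogonally separable data, where the vectors $y_ix_i$ make no obtuse angles. The margin alone guarantees this only if $\gamma^2\ge1/2$, which is the $\alpha\to0$ end of our threshold. Lyu et al. (2021) also obtain a linear limit for symmetric data, with both layers trained and a small initialization. That paper and Vardi et al. (2022) give examples of suboptimal KKT points. To our knowledge, no earlier work identifies the margin at which such points disappear.

## 3. Preliminaries

**Notations:** $\|\cdot\|$ is the Euclidean or Frobenius norm. We write $(t)_+=\max\{t,0\}$ and $(t)_-=\max\{-t,0\}$.

**Data:** The sample $\mathbb S=\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\{\pm1\}$ is linearly separable. With $R=\max_i\|x_i\|$, its normalized margin is
$$\gamma=\max_{\|e\|=1}\min_i\ \frac{y_i\,e\cdot x_i}{R}>0 .$$
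We write $e$ for the maximizer.

**Network Architecture:** Fix $k\ge1$, $v>0$ and $0<\alpha<1$, and let $\sigma(t)=\max\{t,\alpha t\}$. The network is
$$N_W(x)=v\sum_{j=1}^k\sigma(w^{(j)}\cdot x)-v\sum_{j=1}^k\sigma(u^{(j)}\cdot x),$$
and the trained parameters $W$ are the $2k$ neurons $w^{(j)},u^{(j)}$.

**Training Loss and Algorithm:** Let $\ell(q)=\log(1+\exp(-q))$ and $L(W)=\frac1n\sum_i\ell(y_iN_W(x_i))$. Gradient flow (GF) is any locally absolutely continuous solution of $\dot W_t\in-\partial^\circ L(W_t)$, where $\partial^\circ$ is the Clarke subdifferential.

**Margin Problems:** The margin problem of the network is
$$\min_W\tfrac12\|W\|^2\quad\text{s.t.}\quad y_iN_W(x_i)\ge1\ \text{ for all } i.\tag{1}$$
A feasible $W$ is a KKT point if $W\in\sum_i\lambda_i\,\partial^\circ_W[y_iN_W(x_i)]$ for multipliers $\lambda_i\ge0$ that vanish on inactive constraints. We use the following known result.

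**Theorem 3.1** (Lyu & Li, 2020; Ji & Telgarsky, 2020). *If $L(W_{t_0})<(\log 2)/n$ for some $t_0$, then $\|W_t\|\to\infty$ and $W_t/\|W_t\|$ converges to the direction of a KKT point of (1).*

The SVM problem of Sarussi et al. (2021) is
$$\min_{w,u}\|w\|^2+\|u\|^2\quad\text{s.t.}\quad (w-\alpha u)\cdot x_i\ge1\ \text{ if } y_i=1,\qquad (u-\alpha w)\cdot x_i\ge1\ \text{ if }y_i=-1.\tag{2}$$

**Agreement Regimes:** Given $\beta>0$ and $c^w,c^u\in\{\pm1\}^n$, the corresponding NAR consists of all $W$ with nonzero neurons such that, for all $i,j$,
$$c_i^w\,w^{(j)}\cdot x_i\ge\beta\|w^{(j)}\|,\qquad c_i^u\,u^{(j)}\cdot x_i\ge\beta\|u^{(j)}\|.$$
The Perfect Agreement Regime $\mathrm{PAR}(\beta)$ is the case $c^w=y$, $c^u=-y$.

## 4. A Margin Condition for Agreement

Our main result uses no information about the sample other than its margin.

**Theorem 4.1.** *Suppose that $\gamma^2>(1-\alpha)/2$, and let $(w,u)$ solve (2). For all $n,d,k$ and $v$:*

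1. *Problem (1) has exactly one KKT point, which is its global optimum. It is given by $w^{(j)}=w/(kv)$ and $u^{(j)}=u/(kv)$ for all $j$. Moreover, $y_i\,w\cdot x_i>0>y_i\,u\cdot x_i$ for all $i$.*
2. *From every initialization, GF converges in direction to this point. It lies in $\mathrm{PAR}(\beta)$ for some $\beta>0$ at all sufficiently large times.*
3. *The limiting classifier is $x\mapsto\operatorname{sign}((w-u)\cdot x)$.*

If $\|x_i\|\le R_x$ and a teacher $w^*$ satisfies $y_iw^*\cdot x_i\ge1$, the hypothesis holds whenever $(1-\alpha)R_x^2\|w^*\|^2<2$. For unit inputs, it says that the vectors $y_ix_i$ fit in a circular cone of opening angle less than $\arccos(-\alpha)$. This angle tends to $90^\circ$ as $\alpha\to0$, equals $120^\circ$ at $\alpha=1/2$, and tends to $180^\circ$ as $\alpha\to1$.

Part 1 does not involve the algorithm. It therefore also identifies the limit of any other method whose limit directions are KKT directions. Schechtman & Schreuder (2025) show this for constant-step SGD, on the event that the network's normalized margin eventually stays bounded away from zero.

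The proof is in the supplementary, and we outline it here. At a KKT point, each neuron is a positive combination of the vectors $y_ix_i$, with coefficients that depend on which points it misclassifies. A neuron can therefore sustain its own errors. The errors of other neurons also change the multipliers, so we treat all neurons together.

All support vectors have the same network margin. We compare two weighted averages of these margins, one over the errors of all neurons and one over the whole support. If there are errors, we show that the first average is strictly smaller, which is impossible. For $\alpha\ge1/3$ the comparison includes all errors. For $\alpha\le1/3$ it includes only errors on a neuron's own class, and the remaining errors are removed by convexity.

## 5. On the Sharpness of the Condition

Fix $\gamma\in(0,1)$ and let $z_\pm=(\gamma,\pm\sqrt{1-\gamma^2})$. Every sample in this section has normalized margin exactly $\gamma$.

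### 5.1 Agreement Can Fail on Every Trajectory

At or below the threshold, the NAR assumption can be false for every initialization.

**Theorem 5.1.** *Let $\gamma^2\le(1-\alpha)/2$ and $\mathbb S=\{(z_+,1),(-z_-,-1)\}$. For every $k$, no KKT point of (1) lies in an NAR. Every GF trajectory lies outside any given NAR at all sufficiently large times.*

Together with Theorem 4.1, this determines the threshold.

**Corollary 5.1.** *Fix $\alpha,\gamma\in(0,1)$ and $k\ge1$. GF eventually remains in an NAR for every sample of normalized margin at least $\gamma$ and every initialization if and only if $\gamma^2>(1-\alpha)/2$.*

### 5.2 The Boundary Can Be Non-Linear

Agreement is only a sufficient condition for a linear boundary. The next result shows that linearity is lost at the same threshold.

**Theorem 5.2.** *Let $\gamma^2<(1-\alpha)/2$, $k\ge2$ and $\mathbb S=\{(z_+,1),(z_-,1)\}$. There is a network $\overline W$ with a non-linear decision boundary such that:*

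1. *GF converges in direction to $\overline W$ from a nonempty open set of initializations. Under i.i.d. centered Gaussian initialization, the probability of this set stays bounded away from zero as the variance tends to zero.*
2. *If $\alpha\ge1/3$ and $\gamma^2$ is close enough to $(1-\alpha)/2$, then GF still converges in direction to $\overline W$ from a nonempty open set after the negative example $((-1,0),-1)$ is added.*

In $\overline W$, two of the $w$ neurons each misclassify a different point. The proof constructs an invariant region in which these errors persist.

## 6. Conclusions

The inequality $\gamma^2>(1-\alpha)/2$ decides whether a teacher's margin guarantees neural agreement. It is exact for every slope and every width. When it holds, the non-convex margin problem has the same solution as an SVM, and initialization has no effect on the limit.

Some questions remain. Our proof uses a fixed output layer with equally many neurons of each sign, and the threshold may change if that layer is trained. We give no bound on the time needed to reach agreement. Finally, for $\alpha<1/3$ the non-linear example has a single label. We have not determined the threshold for linearity, as opposed to agreement, when $\alpha<1/3$ and both labels must appear.

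---

# Supplementary Material

Throughout, let
$$a=\frac{1+\alpha}2,\qquad b=\frac{1-\alpha}2,\qquad \varepsilon=1-\alpha=2b,\qquad\mu=1+\alpha^2 .$$
Thus $a+b=1$ and $a-b=\alpha$. The symbol $\mathbb E$ denotes the average over $j=1,\dots,k$. The sets $I_+$ and $I_-$ index the positive and negative examples.

## A. Gradient Flow and KKT Points

This section requires only separability. The first lemma is the standard comparison with the teacher, as in Brutzkus et al. (2018).

**Lemma A.1.** *From every initialization, $L(W_t)\to0$. Hence GF converges in direction to a KKT point.*

*Proof.* Each element of $\partial_W^\circ[y_iN_W(x_i)]$ has inner product at least $2kv\alpha\gamma R$ with $(e,\dots,e,-e,\dots,-e)$. Also $|\ell'|=1-\exp(-\ell)$, and some example has loss at least $L$. Hence $\|\dot W_t\|\ge c_0(1-\exp(-L(W_t)))$ for a constant $c_0>0$. The chain rule (Davis et al., 2020) gives $\frac{d}{dt}L(W_t)=-\|\dot W_t\|^2$ almost everywhere. Therefore $L(W_t)\to0$, and Theorem 3.1 applies. ∎

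**Normal form.** Put $z_i=y_ix_i/R$, $w_j=w^{(j)}$ and $u_j=-u^{(j)}$. With these signs, a neuron is correct on example $i$ when its inner product with $z_i$ is positive. The *own class* of a $w$ neuron is $I_+$, and that of a $u$ neuron is $I_-$.

Take a KKT point. After multiplying it and its multipliers by positive constants,
$$w_j=\sum_i\lambda_is_{ij}z_i,\qquad u_j=\sum_i\lambda_is'_{ij}z_i,\qquad\sum_i\lambda_i=1 .$$
The slope $s_{ij}$ equals $1-\varepsilon\theta_{ij}$ on the own class and $\alpha+\varepsilon\theta_{ij}$ on the other class. Here $\theta_{ij}\in[0,1]$ is an error indicator: it is $0$ if $w_j\cdot z_i>0$ and $1$ if $w_j\cdot z_i<0$. The same holds for $u_j$ with $s'_{ij},\theta'_{ij}$. Feasibility and complementary slackness give a number $Q>0$ such that
$$q_i:=\mathbb E\,s_{ij}w_j\cdot z_i+\mathbb E\,s'_{ij}u_j\cdot z_i\ \ge Q,\qquad\text{with equality if }\lambda_i>0.\tag{3}$$

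Exchanging the two classes and the two types of neurons preserves this description. We therefore state most estimates for $w$ neurons only, and use primes for the corresponding quantities of $u$ neurons.

A *combination* is a sum $\sum_i\pi_iz_i$ with $\pi_i\ge0$, and its *mass* is $\sum_i\pi_i$. Let $P=\sum_{I_+}\lambda_iz_i$ and $M=\sum_{I_-}\lambda_iz_i$ have masses $p$ and $m$, so $p+m=1$. Define
$$c=P+M,\qquad w^\circ=P+\alpha M,\qquad u^\circ=\alpha P+M .$$
The own-class and other-class errors of $w_j$ are the combinations
$$U_j=\sum_{I_+}\lambda_i\theta_{ij}z_i,\qquad V_j=\sum_{I_-}\lambda_i\theta_{ij}z_i .$$
Let $D^U_j=-w_j\cdot U_j$ and $D^V_j=-w_j\cdot V_j$. These are the sums of $\lambda_i(w_j\cdot z_i)_-$ over $I_+$ and $I_-$ respectively, so they are nonnegative.

Dropping the index $j$ denotes an average, as in $U=\mathbb EU_j$. We write $\bar w=\mathbb Ew_j$ and $\bar u=\mathbb Eu_j$. Then
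$$w_j=w^\circ+\varepsilon(V_j-U_j),\qquad u_j=u^\circ+\varepsilon(V'_j-U'_j),\tag{4}$$
$$q_i=\big(a(\bar w+\bar u)+by_i(\bar w-\bar u)\big)\cdot z_i+r_i,\qquad r_i=\varepsilon y_i\,\mathbb E\big[(w_j\cdot z_i)_--(u_j\cdot z_i)_-\big].\tag{5}$$
The vector multiplying $z_i$ in (5) is $\bar w+\alpha\bar u$ on $I_+$ and $\alpha\bar w+\bar u$ on $I_-$.

## B. Proof of Theorem 4.1

Assume $\gamma^2>b$. Section B.1 collects geometric facts. Sections B.2 and B.3 show that $U=U'=0$ at every KKT point, and Section B.4 derives the theorem.

### B.1 Geometry of the Data

Let $f=\sqrt b\,e$, so $\|f\|^2=b$. Every $z_i$ lies in the convex set
$$\mathcal C=\{z:\ \|z\|\le1,\ f\cdot z>b\}.$$
We write $X_\perp$ for the component of $X$ orthogonal to $f$.

**Lemma B.1.** *Let $z,z'\in\mathcal C$, and let $X$ be a combination of mass $\pi>0$.*

1. *$X/\pi$ and $X/\|X\|$ lie in $\mathcal C$, and $\|X\|^2>b\pi^2+\|X_\perp\|^2$.*
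2. *$z\cdot z'>-\alpha$, and $X\cdot z\ge b\pi-\sqrt a\,\|X_\perp\|$.*
3. *If $\alpha\le1/2$, then $z\cdot z'\ge-\alpha\|z\|^2$.*

*Proof.* Part 1 follows from $\|X\|\le\pi$ and $f\cdot X>b\pi$. Part 2 follows from $\|z_\perp\|^2<a$ and the decomposition $X\cdot z=(f\cdot X)(f\cdot z)/b+X_\perp\cdot z_\perp$, applied also with $z'$ in place of $X$. For part 3, $\|z+z'\|^2>4b$ gives
$$2z\cdot z'>1-2\alpha-\|z\|^2\ge-2\alpha\|z\|^2.\qquad∎$$

We repeatedly use the following identity. For $s=\alpha+\varepsilon\zeta$,
$$a\,s\,g=\alpha(g-b)+b\big[\zeta(g+\alpha)+\alpha(1-\zeta)(1-g)\big].\tag{6}$$
It is affine in $\zeta$, so it suffices to check $\zeta=0$ and $\zeta=1$. Both terms in the bracket are nonnegative when $\zeta\in[0,1]$ and $g\in[-\alpha,1]$. We write $\zeta_{ij}=(s_{ij}-\alpha)/\varepsilon$ and $g_{il}=z_i\cdot z_l$.

### B.2 The Case $\alpha\ge1/3$

Define
$$\varphi_i=\mathbb E(\theta_{ij}+\theta'_{ij})\in[0,2],\qquad \tau=\sum_i\lambda_i\varphi_i,\qquad T=\sum_i\lambda_i\varphi_iz_i,\qquad Y=V+V',$$
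and $D=D^U+D^V+D^{U'}+D^{V'}$. Our goal is $\tau=0$.

**Lemma B.2.** $\ 2a\alpha(c\cdot T-\tau b)+a\varepsilon\|Y\|^2+\varepsilon D\le0$.

*Proof.* Apply (6) with $s=s_{lj}$ and $g=g_{il}$, multiply by $\lambda_i\lambda_l\theta_{ij}$, and sum over $i,l$. This gives
$$-a(D_j^U+D_j^V)\ge\alpha\sum_i\lambda_i\theta_{ij}(c\cdot z_i-b)+bS_j,\qquad S_j=\sum_{i,l}\lambda_i\lambda_l\theta_{ij}\zeta_{lj}(g_{il}+\alpha).$$
For $i\in I_-$ and $l\in I_+$, the terms $(i,l)$ and $(l,i)$ of $S_j$ have combined factor $\theta_{ij}(1-\theta_{lj})+\theta_{lj}\theta_{ij}=\theta_{ij}$. This is at least $\theta_{ij}\bar\theta'_l$, where $\bar\theta'_l$ is the average error indicator of the $u$ neurons on $l$. These terms therefore contribute at least $V_j\cdot V'$. The terms with $i,l\in I_-$ contribute at least $\|V_j\|^2$.

Thus $\mathbb ES_j\ge V\cdot V'+\|V\|^2$. Adding the symmetric bound for the $u$ neurons yields
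$$-aD\ge\alpha(c\cdot T-\tau b)+b\|Y\|^2.$$
Multiply by $2a$ and use $2a^2\ge\varepsilon$. ∎

Next let $\Delta=P-M$, and define
$$q_i^\circ=(2a^2c+2b^2y_i\Delta)\cdot z_i,\qquad Q^\circ=\sum_i\lambda_iq_i^\circ=\|w^\circ\|^2+\|u^\circ\|^2 .$$
So $q_i^\circ$ equals $(\mu P+2\alpha M)\cdot z_i$ on $I_+$ and $(2\alpha P+\mu M)\cdot z_i$ on $I_-$.

**Lemma B.3.** $\ \sum_i\lambda_i\varphi_i(q_i^\circ-Q^\circ)+a\varepsilon\|Y\|^2+2\varepsilon D\le0$.

*Proof.* Set $\kappa_1=\mu a/\alpha$ and $\kappa_2=(1+3\alpha^2)/(2\alpha)$. Then $\kappa_1-\kappa_2=\varepsilon^2/2$ and $\kappa_2\ge2a\ge2\varepsilon$. Fix a neuron $w_j$ and abbreviate $\theta_l=\theta_{lj}$. For any vectors $w_0,u_0$,
$$Q^\circ\ge2(w^\circ\cdot w_0+u^\circ\cdot u_0)-\|w_0\|^2-\|u_0\|^2.\tag{7}$$

*Own class.* Let $i\in I_+$. Taking $(w_0,u_0)=(f,\alpha f)$ in (7) gives $Q^\circ\ge\mu bp+b(4\alpha-\mu)m$. By (6), $\kappa_1s_{lj}g_{il}\ge\mu(g_{il}-b)$ for $l\in I_+$. Therefore
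$$q_i^\circ-Q^\circ-\kappa_1w_j\cdot z_i\le\sum_{l\in I_-}\lambda_l\big[A(g_{il})-\kappa_1\varepsilon\theta_lg_{il}\big],\tag{8}$$
where $A(g)=(2\alpha-\mu a)g-b(4\alpha-\mu)$.

*Other class.* Let $i\in I_-$, and take $(w_0,u_0)=(f-bz_i,\ \alpha f+bz_i)$. Then
$$\|w_0\|^2+\|u_0\|^2\le\mu b-2b^2\varepsilon+2b^2=2ab,$$
so (7) gives $Q^\circ\ge2b(\mu p+2\alpha m)-\varepsilon^2\Delta\cdot z_i-2ab$. Collecting the coefficient of each $\lambda_l$,
$$q_i^\circ-Q^\circ-\kappa_2w_j\cdot z_i\le\sum_{l\in I_+}\lambda_l\big[B(g_{il})+\kappa_2\varepsilon\theta_lg_{il}\big]-\sum_{l\in I_-}\lambda_l\big[b(3\alpha-1)(1-g_{il})+\kappa_2\varepsilon\theta_lg_{il}\big],\tag{9}$$
where $B(g)=-\frac b\alpha(1-\alpha+2\alpha^2)(g+\alpha)$.

*Summation.* On $[-\alpha,1]$ we have $B\le0$ and $(3\alpha-1)(1-g)\ge0$. Sum (8) and (9) with weights $\lambda_i\theta_i$ and drop these terms. The right-hand side is then at most
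$$\sum_{i\in I_+,\,l\in I_-}\lambda_i\lambda_l\theta_i\Big[A(g_{il})-\tfrac12\varepsilon^3\theta_lg_{il}\Big]-\kappa_2\varepsilon\|V_j\|^2 .$$
The bracket is affine in $g_{il}$. It is nonpositive at both endpoints, because
$$A(1)=-\alpha\varepsilon^2,\qquad A(-\alpha)+\tfrac12\alpha\varepsilon^3=\tfrac12(1-3\alpha)(1-\alpha^2)\le0 .$$
Hence
$$\sum_i\lambda_i\theta_i(q_i^\circ-Q^\circ)\le-2\varepsilon(D_j^U+D_j^V)-2a\varepsilon\|V_j\|^2.$$
Average over $j$, add the bound for the $u$ neurons, and use $\|Y\|^2\le2\|V\|^2+2\|V'\|^2$. ∎

**Proposition B.1.** *If $\alpha\ge1/3$, then $\tau=0$.*

*Proof.* Let $\tilde T=\sum_i\lambda_i\varphi_iy_iz_i$. By (4),
$$\bar w+\bar u=2ac+\varepsilon(2Y-T),\qquad\bar w-\bar u=\varepsilon(\Delta-\tilde T).$$
For $t\in[0,1]$, put $\Phi=T-tc$ and $\tilde\Phi=\tilde T-t\Delta$. Sum (5) with weights $\lambda_i(\varphi_i-t)$ and use (3):
$$(\tau-t)Q=(1-t)\sum_i\lambda_i(\varphi_i-t)q_i^\circ+2a\alpha t\,c\cdot\Phi+a\varepsilon\big(2Y\cdot\Phi-\|\Phi\|^2\big)-b\varepsilon\|\tilde\Phi\|^2+\sum_i\lambda_i(\varphi_i-t)r_i .$$
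The last three terms sum to at most $a\varepsilon\|Y\|^2+(2-t)\varepsilon D$. Applying $t$ times Lemma B.2 gives
$$(\tau-t)Q\le(1-t)\Big[\sum_i\lambda_i(\varphi_i-t)q_i^\circ+a\varepsilon\|Y\|^2+2\varepsilon D\Big]+2a\alpha t\,\big(\tau b-t\|c\|^2\big).\tag{10}$$

*Suppose $0<\tau\le1$.* Take $t=\tau$. The bracket in (10) is nonpositive by Lemma B.3, and the last term is negative because $\|c\|^2>b$. The left-hand side is zero, a contradiction.

*Suppose $\tau>1$.* Take $t=1$, and put $\chi=\tau-1\in(0,1]$ and $\delta=\sqrt a\,\|c_\perp\|$. By (10) and Lemma B.1,
$$\chi Q<2a\alpha\chi b-2\alpha\delta^2.$$
Let $Z_j=\varepsilon\sum_i\lambda_i\zeta_{ij}$, so that $w_j$ is $\alpha c$ plus a combination of mass $Z_j$. Let $Z_*=\mathbb E(Z_j+Z'_j)$. Summing (3) with weights $\lambda_i$ gives
$$Q=\mathbb E\|w_j\|^2+\mathbb E\|u_j\|^2\ge\tfrac12\|\bar w+\bar u\|^2\ge\tfrac b2(2\alpha+Z_*)^2\ge2\alpha b(\alpha+Z_*).$$
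The two bounds on $Q$ imply
$$\delta^2<\chi b\,(b-Z_*).\tag{11}$$

By Lemma B.1, $w_j\cdot z_i\ge\alpha(b-\delta)-\alpha Z_j$. So any neuron with a positive error indicator has $Z_j\ge b-\delta$. By symmetry we may assume $p\ge1/2$. Then a $w$ neuron without errors also has $Z_j=\varepsilon p\ge b-\delta$.

The $w$ neurons contribute at most $1$ to $\tau$, so at least a fraction $\chi$ of the $u$ neurons have a positive error indicator. Thus $Z_*\ge(1+\chi)(b-\delta)_+$, which gives $b-Z_*\le2\delta-\chi b$. Now (11) implies $(\delta-\chi b)^2<0$, a contradiction. ∎

### B.3 The Case $\alpha\le1/3$

Let $h=p+\alpha m$ and $h'=\alpha p+m$ be the masses of $w^\circ$ and $u^\circ$. Let $H=\|w^\circ_\perp\|$ and $H'=\|u^\circ_\perp\|$. Let $\omega_j$ be the mass of $U_j$, and $\omega=\mathbb E\omega_j$. Our goal is $\omega=\omega'=0$.

**Lemma B.4.** *The following hold, together with their counterparts for $u$ neurons.*

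1. *$\omega\le h/2$, $\ U_j\cdot V_j\ge0$, and $\mathbb E[U_j\cdot V_j]\ge U\cdot V$.*
2. *$c\cdot U\le b\omega$, $\ w^\circ\cdot U\le bh\omega$, and*
$$P\cdot U\le bp\omega-aM\cdot U-\frac a\alpha\big(D^U+\varepsilon\,\mathbb E[U_j\cdot V_j]\big).$$
3. *$\varepsilon\|V\|\le\alpha H/\sqrt a$ and $\varepsilon D^V\le\alpha^2H^2/(4a)$.*
4. *$\alpha\varepsilon\|V'\|\le H^2/(2h)+\alpha^2(1-\alpha^2)m$.*

*Proof.* Each statement below is trivial when the vector being normalized is zero.

(1) Write $w_j=X+X'$, where $X=\alpha U_j+V_j$ has mass $\pi\ge\alpha\omega_j$. The remainder $X'$ is a combination of mass at most $h-\omega_j$. Since $w_j\cdot X\le0$, Lemma B.1(3) applied to $X/\pi$ gives
$$\|X\|^2\le-X\cdot X'\le\alpha(h-\omega_j)\|X\|^2/\pi.$$
Hence $\omega_j\le h-\omega_j$.

If $U_j\cdot V_j<0$, then the unit vectors along $w_j,U_j,V_j$ have pairwise nonpositive inner products. Their sum then has squared norm at most $3$. But all three lie in $\mathcal C$, so this squared norm exceeds $9b\ge3$.

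The error indicator is nonincreasing in the preactivation, so $(w_j-w_{j'})\cdot(V_j-V_{j'})\le0$ for all $j,j'$. By (4), $(U_j-U_{j'})\cdot(V_j-V_{j'})\ge0$. Averaging over $j,j'$ gives the last claim.

(2) Let $z\in\mathcal C$. Applying (6) to all examples gives $a\,w_j\cdot z\ge\alpha(c\cdot z-b)$. Applying it only on $I_+$, and then using $M\cdot z\ge-\alpha m$, gives
$$a\,w_j\cdot z\ \ge\ \alpha(P\cdot z-bp)+a(\alpha M+\varepsilon V_j)\cdot z\ \ge\ \alpha(w^\circ\cdot z-bh)+a\varepsilon V_j\cdot z.\tag{12}$$
Take $z=U_j/\omega_j$ in these three bounds, multiply by $\omega_j$, use part 1, and average.

(3) Take $z=V_j/\|V_j\|$ in (12) and use $w^\circ\cdot z\ge bh-\sqrt aH$. We obtain
$$D_j^V+\varepsilon\|V_j\|^2\le\alpha H\|V_j\|/\sqrt a,$$
which implies both claims.

(4) Write $u_j=\alpha w^\circ+X+\varepsilon V'_j$, where now $X=(1-\alpha^2)M-\varepsilon U'_j$. This is a combination of mass at most $(1-\alpha^2)m$. Taking the inner product with $V'_j/\|V'_j\|$ gives
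$$\varepsilon\|V'_j\|\le\alpha(\sqrt aH-bh)_++\alpha(1-\alpha^2)m .$$
Finally, $h(\sqrt aH-bh)\le aH^2/(4b)\le H^2/2$. ∎

**Proposition B.2.** *If $\alpha\le1/3$, then $\omega=\omega'=0$.*

*Proof.* *An upper bound on $Q$.* Sum (5) over $I_+$ with weights $\lambda_i\mathbb E\theta_{ij}$. By (3) and (4),
$$\omega Q\le\big(\mu P+2\alpha M+\varepsilon(V-U)+\alpha\varepsilon(V'-U')\big)\cdot U+\varepsilon D^U .$$
Substitute the bound on $P\cdot U$ from Lemma B.4(2). Since $\mu a/\alpha\ge1$, its last term absorbs $\varepsilon V\cdot U+\varepsilon D^U$, by Lemma B.4(1).

The coefficient of $M\cdot U$ becomes $2\alpha-\mu a$. It is negative, since $\mu a-2\alpha=(1-3\alpha+\alpha^2+\alpha^3)/2$. Using $M\cdot U\ge-\alpha m\omega$, $\|U\|\le\omega$ and Lemma B.4(4), we get
$$\omega Q\le\omega\Big[\mu bp+\alpha(\mu a-2\alpha)m+\alpha^2(1-\alpha^2)m+\frac{H^2}{2h}\Big]-\varepsilon(U+\alpha U')\cdot U.\tag{13}$$

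*A lower bound on $Q$.* Let $\nu=1+\alpha+\alpha^2$ and $G=P+\alpha^2M$. Then
$$G=w^\circ-\alpha\varepsilon M=\frac{\nu w^\circ-\alpha u^\circ}{1+\alpha},\qquad c=\frac{w^\circ+u^\circ}{1+\alpha}.$$
Sum (5) with weights $\lambda_i$ on $I_+$ and $\alpha\lambda_i$ on $I_-$. This gives $hQ\ge F_0-F_1-F_2$, where
$$F_0=w^\circ\cdot G+\alpha u^\circ\cdot c,\qquad F_1=\varepsilon\,(U\cdot G+\alpha U'\cdot c),\qquad F_2=\varepsilon\,(D^{V'}+\alpha D^V-V\cdot G-\alpha V'\cdot c).$$

We have $F_0=(\nu\|w^\circ\|^2+\alpha\|u^\circ\|^2)/(1+\alpha)$. Lemma B.1(1) and an expansion of $\nu h^2+\alpha h'^2$ give
$$F_0>bh\big(\mu p+\alpha(2-\varepsilon^2)m\big)+\alpha(1+\alpha)b\varepsilon^2m^2+\frac{\nu H^2+\alpha H'^2}{1+\alpha}.$$

For $F_1$ we use Lemma B.4(1) and (2). First,
$$U\cdot G\le bh\omega+\alpha^2\varepsilon m\omega\le bh\omega+\alpha^2\varepsilon mh/2.$$
Second, since $1=h+\varepsilon m$ and $\omega'\le h'/2\le(m+\alpha h)/2$,
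$$U'\cdot c\le b\omega'\le bh\omega'+b\varepsilon m(m+\alpha h)/2.$$
Hence
$$F_1\le\varepsilon bh(\omega+\alpha\omega')+\tfrac12\alpha^2\varepsilon^2(1+b)mh+\tfrac12\alpha b\varepsilon^2m^2 .$$

For $F_2$, Lemma B.1(2) gives $-V\cdot G\le\sqrt a\|V\|\|G_\perp\|$ and $-V'\cdot c\le\sqrt a\|V'\|\|c_\perp\|$. By Lemma B.4(3),
$$(1+\alpha)F_2\le\tfrac12\alpha^2H'^2+\tfrac12\alpha^3H^2+\alpha H(\nu H+\alpha H')+\alpha^2H'(H+H').$$
Using $2HH'\le H^2+H'^2$ and $\alpha\le1/3$,
$$\frac{\nu H^2+\alpha H'^2}{1+\alpha}-F_2\ge\frac{(1-\alpha^2-\frac32\alpha^3)H^2+(\alpha-\frac52\alpha^2)H'^2}{1+\alpha}\ge\frac{H^2}2 .$$
The $m^2$ term in the bound on $F_0$ dominates that in the bound on $F_1$. Dividing by $h$,
$$Q>\mu bp+\alpha b(2-\varepsilon^2)m-\tfrac12\alpha^2\varepsilon^2(1+b)m+\frac{H^2}{2h}-\varepsilon b(\omega+\alpha\omega').\tag{14}$$

*Comparison.* We have $\alpha b(2-\varepsilon^2)-\alpha(\mu a-2\alpha)=2\alpha^2\varepsilon$. So the coefficient of $m$ in (14) exceeds the one inside the bracket of (13) by
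$$2\alpha^2\varepsilon-\alpha^2(1-\alpha^2)-\tfrac12\alpha^2\varepsilon^2(1+b)=\tfrac12\alpha^2\varepsilon^2a>0 .$$
It follows that
$$(U+\alpha U')\cdot U\le b(\omega+\alpha\omega')\,\omega,$$
with strict inequality if $\omega>0$. Suppose $\omega+\omega'>0$, and add the symmetric inequality. The result is
$$\varepsilon\big(\|U\|^2+\|U'\|^2\big)+\alpha\|U+U'\|^2<b\big[\varepsilon(\omega^2+\omega'^2)+\alpha(\omega+\omega')^2\big].$$
This contradicts Lemma B.1(1). ∎

### B.4 Identifying the KKT Point

For a nonempty index set $I$, consider the SVM problem in the signs of the normal form:
$$\min\ \|\hat w\|^2+\|\hat u\|^2\quad\text{s.t.}\quad(\hat w+\alpha\hat u)\cdot z_i\ge1\ \text{ on } I\cap I_+,\qquad(\alpha\hat w+\hat u)\cdot z_i\ge1\ \text{ on } I\cap I_-.\tag{15}$$

**Lemma B.5.** *Let $(\hat w,\hat u)$ solve (15). If $z\in\mathcal C$ satisfies $s\,\hat w\cdot z+s'\hat u\cdot z\ge1$ for some $s,s'\in[\alpha,1]$, then $\hat w\cdot z>0$ and $\hat u\cdot z>0$.*

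*Proof.* In this proof, $P,M,p,m$ are formed from the multipliers of (15), without normalization. Thus $\hat w=P+\alpha M$ and $\hat u=\alpha P+M$. Complementary slackness gives
$$p+\alpha^2m=(\hat w+\alpha\hat u)\cdot P+\alpha^2(\alpha\hat w+\hat u)\cdot M=\mu\|\hat w\|^2.\tag{16}$$

Suppose $\hat w\cdot z\le0$, so that $\hat u\cdot z\ge1$. Let $p_0=1/(1-\alpha^2)=1/(4ab)$. Then
$$M\cdot z=p_0(\hat u-\alpha\hat w)\cdot z\ge p_0,\qquad P\cdot z=p_0(\hat w-\alpha\hat u)\cdot z\le-\alpha p_0 .$$
Hence $m\ge p_0$ and $p\ge p_0$.

With $h=p+\alpha m$, we have $\hat w\cdot(f-bz)>bh$ and $\|f-bz\|^2<ab$. Therefore
$$\|\hat w\|^2>\frac{bh^2}a\ge\frac ha-p_0=p_0+\frac{(p-p_0)+\alpha(m-p_0)}a\ge p_0+\frac{(p-p_0)+\alpha^2(m-p_0)}\mu .$$
The last expression equals $(p+\alpha^2m)/\mu$, contradicting (16). The claim for $\hat u$ is symmetric. ∎

*Proof of Theorem 4.1.* Take a KKT point in normal form and let $I=\{i:\lambda_i>0\}$. By Propositions B.1 and B.2, all own-class slopes on $I$ equal $1$. Let $(\hat w,\hat u)$ be $Q$ times the solution of (15) for this $I$.

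By Lemma B.5, both $\hat w\cdot z_i$ and $\hat u\cdot z_i$ are positive on $I$. Other-class slopes are at least $\alpha$, so
$$\bar w\cdot\hat w+\bar u\cdot\hat u=\sum_i\lambda_i\,\mathbb E\big[s_{ij}\hat w\cdot z_i+s'_{ij}\hat u\cdot z_i\big]\ge Q=\mathbb E\|w_j\|^2+\mathbb E\|u_j\|^2.$$
Also $r_i\le0$ on $I$, so by (5) the pair $(\bar w,\bar u)/Q$ is feasible for (15). The optimality condition of that convex problem gives
$$\bar w\cdot\hat w+\bar u\cdot\hat u\ge\|\hat w\|^2+\|\hat u\|^2.$$
Adding the two inequalities yields $\mathbb E\|w_j-\hat w\|^2+\mathbb E\|u_j-\hat u\|^2\le0$. So $w_j=\hat w$ and $u_j=\hat u$ for all $j$.

By (3), Lemma B.5 now applies to every $z_i$, including those outside $I$. Every neuron is therefore strictly correct on every example. Then (3) says that $(\hat w,\hat u)/Q$ satisfies the SVM constraints of the whole sample, so it solves the full SVM problem. Undoing the normalization gives the formula in part 1, and hence uniqueness.

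Problem (1) has a minimizer, since its feasible set is closed and nonempty. This minimizer satisfies the Fritz John conditions. The multiplier of the objective cannot vanish, because all constraint subgradients have positive inner product with $(e,\dots,e,-e,\dots,-e)$. So the minimizer is the unique KKT point.

Part 2 follows from Lemma A.1 and the strict signs in part 1. Part 3 holds because $\sigma$ is strictly increasing, so $\sigma(w\cdot x)-\sigma(u\cdot x)$ has the sign of $(w-u)\cdot x$. ∎

## C. Proof of Theorem 5.1

Let $\rho=-z_+\cdot z_-=1-2\gamma^2\in[\alpha,1)$. Suppose a KKT point lies in an NAR. No preactivation vanishes, and neurons of the same type have the same slopes. In the signs of the normal form, all $w$ neurons therefore equal one vector $w$, and all $u$ neurons equal one vector $u$.

By symmetry and scaling, let the multipliers of $z_+$ and $z_-$ be $\lambda\in[0,1]$ and $1$. A neuron with slopes $(s_+,s_-)$ has inner products
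$$\lambda s_+-\rho s_-\ \text{ with } z_+,\qquad s_--\rho\lambda s_+\ \text{ with }z_-.$$
It is a nonzero combination of $z_+$ and $z_-$, so it is correct on at least one of them. If it is correct on exactly one, then $s_+=s_-$, and its inner product with $z_-$ is positive. So both $w$ and $u$ are correct on $z_-$.

If $u$ were correct on $z_+$, its slopes would be $(\alpha,1)$. This requires $\alpha\lambda>\rho$, which is false. So $u$ has slopes $(1,1)$ and $\lambda<\rho$.

The network classifies $z_+$ correctly, so $w$ must be correct on it. Thus $w$ has slopes $(1,\alpha)$, and $\rho\lambda<\alpha$. The two margins satisfy
$$q_+=(\lambda-\rho\alpha)+(\lambda-\rho)<1-\alpha<\alpha(\alpha-\rho\lambda)+(1-\rho\lambda)=q_- .$$
This contradicts (3), because $z_-$ has a positive multiplier.

Finally, suppose a trajectory visits a fixed NAR at arbitrarily large times. Its limit direction is a KKT direction by Lemma A.1. All neurons of that limit are nonzero, so the limit lies in the NAR, which is impossible. ∎

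## D. Proof of Theorem 5.2

Now $\rho=1-2\gamma^2\in(\alpha,1)$. In the signs of the normal form, define $\overline W$ by
$$w_1=\alpha z_++z_-,\qquad w_2=z_++\alpha z_-,\qquad w_j=z_++z_-\ \ (j\ge3),\qquad u_j=\alpha(z_++z_-).$$
Then $w_1\cdot z_+=w_2\cdot z_-=\alpha-\rho<0$, and all other inner products between neurons and data are positive. Let $\mathcal K$ be the open cone of networks with this sign pattern.

At $x=(0,\pm1)$, only $w_1$ and $w_2$ contribute, and
$$N_{\overline W}(x)=v\varepsilon^2\sqrt{1-\gamma^2}>0.$$
The network is thus positive at two antipodal points and negative at $(-1,0)$. Its boundary is not linear.

**Part 1.** Let $q_\pm=N_W(z_\pm)$ and $\eta_\pm=\frac vn|\ell'(q_\pm)|$. Inside $\mathcal K$, a neuron with slopes $(s_+,s_-)$ has velocity $\eta_+s_+z_++\eta_-s_-z_-$. The sign pattern is symmetric, so
$$\frac d{dt}(q_+-q_-)=K(\eta_+-\eta_-),\qquad K=v\sum_{\text{neurons}}(s_+^2+\rho s_+s_-)>0.\tag{17}$$
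Since $|\ell'|$ is decreasing, $|q_+-q_-|$ does not increase.

Let $\delta=\log\min\{\rho/\alpha,1/\rho\}>0$ and
$$\Omega=\{W\in\mathcal K:\ |q_+-q_-|<\delta\}.$$
The function $\log|\ell'|$ is $1$-Lipschitz, so $|\log(\eta_+/\eta_-)|<\delta$ on $\Omega$. Consequently,
$$\frac d{dt}w_1\cdot z_+=\alpha\eta_+-\rho\eta_-<0,\qquad\frac d{dt}w_1\cdot z_-=\eta_--\rho\alpha\eta_+>0,$$
and symmetrically for $w_2$. For every other neuron, the derivatives are positive multiples of $\eta_\pm-\rho\eta_\mp>0$. All preactivations move away from zero, so $\Omega$ is invariant.

By (17), $\int_0^t(\eta_+-\eta_-)$ is bounded. Since $\|W_t\|\to\infty$, both integrals $\int_0^t\eta_\pm$ diverge. Hence $W_t/\int_0^t\eta_+\to\overline W$.

The set $\Omega$ contains the intersection of $\mathcal K$ with a ball around the origin. As the variance tends to zero, its Gaussian probability therefore tends to that of $\mathcal K$, which is positive and independent of the variance.

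**Part 2.** The added example has $z_0=(1,0)$, and every neuron of $\overline W$ is correct on it. Let $q_0$ be its margin and $\eta_0=\frac vn|\ell'(q_0)|$. At $\gamma^2=b$, the margins of $\overline W$ are
$$q_0=2kv\gamma\,\alpha\,(2-\varepsilon/k),\qquad q_\pm=2kv\gamma^2(\mu-\varepsilon/k).$$
For $\alpha\ge1/3$,
$$\alpha\,\frac{2-\varepsilon/k}{\mu-\varepsilon/k}\ge\frac{2\alpha}\mu\ge\frac35>\sqrt b.$$
By continuity, $q_0>q_\pm>0$ at $\overline W$ whenever $\gamma^2$ is close enough to $b$.

Let $\Omega_\delta$ be the set of networks that have the sign pattern of $\overline W$ on all three examples and satisfy
$$q_\pm>0,\qquad q_0-q_\pm>1/\delta,\qquad|q_+-q_-|<\delta .$$
This set is open and contains all large multiples of $\overline W$. The new example contributes equally to $\dot q_+$ and $\dot q_-$, so (17) still holds.

On $\Omega_\delta$ we have $\eta_0/\eta_+\le2\exp(q_+-q_0)$. Hence $\dot W/\eta_+$ is uniformly close to $\overline W$ when $\delta$ is small. With the sign pattern fixed, the signed preactivations, $q_\pm$ and $q_0-q_\pm$ are linear functions of $W$ that are positive at $\overline W$. For small $\delta$, each of them therefore increases at a rate of at least a positive constant times $\eta_+$. So $\Omega_\delta$ is invariant.

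As before, $\int_0^t\eta_+\to\infty$. It follows that $q_0-q_+\to\infty$, and so $\eta_0/\eta_+\to0$. Together with (17), this gives $W_t/\int_0^t\eta_+\to\overline W$. ∎
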